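# The Worst-Case Strength of Subset Row Inequalities and Rank-1 Cuts for Set Partition Problems with Monotone Costs

Claude

*Autonomous unpublished manuscript*

This paper bounds how much the subset row inequalities can raise the linear programming bound of a Set Partition master problem. We assume that every subset of a route is a route of no greater cost and that the fleet is unlimited. This covers the Vehicle Routing Problem with Time Windows under the triangle inequality. If routes visit at most $r$ customers, all subset row inequalities together multiply the bound by at most $2r/(r+1)$, and this is attained for every $r$. For the three-row inequalities the worst-case factor lies between $3/2$ and $5/3$. Our main result is that the entire Chvátal-Gomory closure, with arbitrary multipliers on any number of rows, multiplies the bound by at most an absolute constant. The proof splits the routes of a fractional solution at random into a bounded number of pieces, in such a way that all rank-1 cuts hold at once.

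## 1. Introduction

In the Vehicle Routing Problem with Time Windows (VRPTW), a set of customers must be divided into routes that respect a capacity and a time window at each customer. Branch-and-Cut-and-Price algorithms obtain lower bounds from a Set Partition Problem with one row per customer and one column per route.

Kohl et al. (1999) strengthened this master problem with 2-path inequalities. Jepsen et al. (2006) introduced the *subset row inequalities* (SR-inequalities), which are obtained by rounding the rows of the master problem itself. With only three rows per inequality they closed the root gap of most of the hard Solomon instances they compared, and they raised the bound of RC102.50 by about 14%. Petersen et al. (2008) and Pecin et al. (2017) went on to rank-1 Chvátal-Gomory cuts with general multipliers. Bulhões et al. (2018) studied when such cuts define facets.

All these cuts make the pricing problem harder, so it is natural to ask how much they can give in return. *If every SR-inequality, or every rank-1 cut, were added at no charge, by what factor could the bound rise?* To our knowledge this has not been studied for the Set Partition master problem.

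Worst-case comparisons of this kind go back to Goemans (1995), and Singh and Talwar (2010) studied the effect of Chvátal-Gomory cuts on integrality gaps. The closest result is due to Bodur et al. (2018, Theorem 4). It implies that the rank-1 cuts of a Set *Covering* Problem at most double its bound, since twice any fractional cover satisfies them. That argument does not apply to equations, because a scaled solution is infeasible. The difference matters even when the two formulations have the same initial bound. As shown in Section 3, three-row cuts gain at most $4/3$ in the covering formulation, but can gain $3/2$ in the partition formulation.

We assume monotone route costs and an unlimited fleet. We show that the worst-case factor for the SR-inequalities is exactly $2r/(r+1)$ when routes have at most $r$ customers (Proposition 2). The lower bound comes from the fact that the SR-inequalities with divisor 2 imply all 2-path inequalities. We then show that the factor for all rank-1 cuts is bounded independently of the instance (Proposition 10), although the integrality gap under the same assumptions is unbounded.

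Section 2 defines the master problem and the splitting of routes. Section 3 treats the SR-inequalities. Section 4 describes a splitting algorithm for general multipliers, which is analyzed in Section 5. Section 6 contains concluding remarks.

## 2. Master Problem

Let $C$ be the set of customers. A route is identified with the set of customers it visits. We assume throughout that the family $P$ of routes is *monotone*:

- every singleton is a route, and $c_\emptyset=0$;
- if $q\subseteq p\in P$, then $q\in P$ and $c_q\le c_p$.

For the VRPTW, $c_p$ is the length of a shortest feasible tour through $p$. Under the triangle inequality, skipping a customer preserves feasibility and does not lengthen the tour, so every feasible instance is monotone.

As in Jepsen et al. (2006), the master problem has no constraint on the number of vehicles. Its relaxation is

$$z_{LP}=\min\Big\{\sum_{p}c_p\lambda_p:\ \sum_{p\ni j}\lambda_p=1\ \ \forall j\in C,\ \ \lambda\ge0\Big\}.\tag{1}$$

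A feasible $\lambda$ is called a *fractional partition*. We write $w(D)=\sum_{j\in D}w_j$ for a set $D$ of customers and $\lambda(U)=\sum_{p\in U}\lambda_p$ for a set $U$ of routes. We call $w(D)$ the *weight* of $D$ and $\lambda(U)$ the *mass* of $U$.

**Definition 1.** The *rank-1 cut* with multipliers $w\in\mathbb R^C$ is

$$\sum_p\lfloor w(p)\rfloor\lambda_p\le\lfloor w(C)\rfloor.\tag{2}$$

For $S\subseteq C$ with $|S|=n$ and an integer $1\le k\le n$, the *SR-inequality* is

$$\sum_p\Big\lfloor\frac{|p\cap S|}{k}\Big\rfloor\lambda_p\le\Big\lfloor\frac nk\Big\rfloor.\tag{3}$$

The inequalities (2) describe the Chvátal-Gomory closure of (1). Let $z_{CG}$ be the bound with all of (2), $z_{SR}$ the bound with all of (3), and $z_3$ the bound with those of (3) having $n=3$ and $k=2$. Then $z_{LP}\le z_3\le z_{SR}\le z_{CG}$.

**Definition 2.** A *splitting* of $\lambda$ assigns to each route $p$ a random partition of $p$. Its result is

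$$\lambda'_q=\sum_p\lambda_p\Pr(q\text{ is a part of }p),\qquad q\neq\emptyset.$$

It has *order* $L$ if there are never more than $L$ parts.

The result is again a fractional partition. By monotonicity, its cost is at most $\sum_p c_p\lambda_p\,\mathbb E(\text{number of nonempty parts of }p)$.

## 3. Subset Row Inequalities

If no route contains the set $T$, the 2-path inequality of Kohl et al. (1999) demands that the flow into $T$ is at least 2. Every route meeting $T$ enters it, so the 2-path inequality follows from the inequality below.

**Proposition 1.** *Suppose that no route contains $T\subseteq C$. If a fractional partition satisfies (3) for $k=2$ and all odd $S\subseteq T$ with $|S|\ge3$, then*

$$\sum_{p:\,p\cap T\ne\emptyset}\lambda_p\ge2.$$

*Proof.* The rows give $\sum_p|p\cap S|\lambda_p=|S|$. For odd $|S|$ and $k=2$, inequality (3) therefore says that the routes with $|p\cap S|$ odd have mass at least 1. For $|S|=1$ this is a row of (1).

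Average over all odd subsets $S$ of $T$. If $p$ meets $T$, then $p\cap T$ is a nonempty proper subset of $T$, so $|p\cap S|$ is odd for exactly half of them. The other routes contribute nothing. □

**Example 1.** Place $r+1$ customers of unit demand at one point at distance 1 from the depot. Let the capacity be $r$ and the time windows wide. Every nonempty route costs 2. Giving value $1/r$ to each route with $r$ customers shows that $z_{LP}\le2(r+1)/r$. By Proposition 1 with $T=C$, the SR-inequalities with $k=2$ raise the bound to 4.

No instance does better than this one.

**Proposition 2 (Strength of the SR-inequalities).** *If $P$ is monotone and every route has at most $r$ customers, then*

$$z_{SR}\le\frac{2r}{r+1}\,z_{LP}.$$

*For every $r\ge1$, equality is attained by a VRPTW instance, using only inequalities with $k=2$.*

*Proof.* Let $\lambda$ be optimal for (1). Put the customers of each route $p$, together with one marker, in uniformly random order, and split $p$ at the marker. This is the distribution underlying the value of Shapley (1953). The expected number of nonempty parts is $2-2/(|p|+1)\le2r/(r+1)$.

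It remains to verify (3) for the result. We may assume $k\ge2$. Let $m=\lfloor n/k\rfloor$, and consider a route with $s=|p\cap S|$. Write $s=ak+j$ with $0\le j<k$, and put $d=k-1-j$.

The number $X$ of customers of $S$ before the marker is uniform on $\{0,\dots,s\}$. The two parts have total coefficient $\lfloor X/k\rfloor+\lfloor(s-X)/k\rfloor$. This equals $a-1$ for the $ad$ values of $X$ with $X\bmod k>j$, and it equals $a$ otherwise. Its expectation is thus

$$a\,\frac{s+1-d}{s+1}\le\frac{as}{s+d}=\frac{as}{(a+1)k-1}\le\frac{ms}{(m+1)k-1}\le\frac{ms}{n}.$$

The first inequality holds because $(s+1-d)(s+d)=s(s+1)+d-d^2$, and the second because $a\le m$. Multiplying by $\lambda_p$ and using $\sum_p|p\cap S|\lambda_p=n$ gives (3). Example 1 attains the bound. □

Jepsen et al. (2006) separate only the inequalities with $n=3$ and $k=2$.

**Proposition 3.** *If $P$ is monotone, then $z_3\le\frac53z_{LP}$. There is a VRPTW instance with $z_3=\frac32z_{LP}$.*

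*Proof.* With probability $2/3$, split a route in two by tossing a fair coin for each customer. Otherwise leave it whole. The cost grows by a factor of at most $5/3$. For $|p\cap S|=0,1,2,3$ the expected total coefficient is $0,0,\frac23,1$. This is at most $|p\cap S|/3$, so (3) holds.

For the second claim, take Example 1 with $r=3$. There Proposition 1 uses only sets of three rows. □

In the covering formulation the three-row cut reads $\sum_p\lceil|p\cap S|/2\rceil\lambda_p\ge2$. It is satisfied by $4/3$ times any fractional cover, which justifies the comparison made in Section 1.

## 4. Route Splitting Algorithm

General multipliers are harder to handle because they can cancel. Modulo 1, a multiplier close to 1 is a small negative number. Splitting a route of positive weight helps if a piece of negative weight appears. When many small multipliers of both signs are present, independently chosen pieces tend to keep the sign of the route. We therefore correlate the choices, using the fractional solution but not the cut.

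We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$. *Constant probability* means probability at least a positive absolute constant. An *$m$-coloring* gives each customer one of $m$ colors, uniformly and independently. The fractional part of $x$ is $\{x\}$.

The violation of (2) is

$$V(\lambda)=\sum_p\lfloor w(p)\rfloor\lambda_p-\lfloor w(C)\rfloor=\{w(C)\}-\sum_p\{w(p)\}\lambda_p<1.\tag{4}$$

**Definition 3.** The *loss* of a partition of $D$ into parts $R$ is

$$\lfloor w(D)\rfloor-\sum_R\lfloor w(R)\rfloor=\Big\lfloor\sum_R\{w(R)\}\Big\rfloor\ge0.$$

The partition has a *carry* if its loss is at least 1. It is *exposed* if it has two parts of negative weight, or if it has one and $w(D)\ge0$.

Losses add up under successive refinement, so a carry survives refinement. So does being exposed. If a splitting gives route $p$ a carry with probability $\delta_p$, then

$$V(\lambda')\le V(\lambda)-\sum_p\lambda_p\delta_p.\tag{5}$$

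Violation and loss depend only on $w$ modulo 1. From now on we take $w\in[-\frac18,\frac78)^C$.

### 4.1. Independent splitting

**Proposition 4.** *There is a rule, independent of $w$, which randomly partitions any set $D$ into a bounded number of parts with the following property. For every $w\in[-\frac18,\frac78)^D$, with constant probability either there is a carry or all parts have weight in $[-\frac14,1)$.*

*Proof.* The rule uses each of two methods with probability $1/2$.

- The first draws $t$ uniformly from $[0,1/26]$. Each customer independently joins each of the parts $1,\dots,26$ with probability $t$, and joins part $0$ otherwise.
- The second is an $m$-coloring, for a large constant $m$.

Let $\sigma^2=\sum_{j\in D}w_j^2$, and let $X$ be the weight of part 1 under the first method. Put

$$\varphi(t)=\mathbb E(e^{2\pi\mathrm iX}\mid t)=\prod_{j\in D}(1-t+te^{2\pi\mathrm iw_j}).$$

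We have $|\varphi(t)|^2=\prod_j(1-4t(1-t)\sin^2\pi w_j)$ and $|\sin\pi w_j|\ge|w_j|/3$. Hence $|\mathbb E\varphi|\le1/2$ whenever $\sigma$ exceeds some constant $\sigma_0$.

For $\sigma\le\sigma_0$, write $\varphi(t)=e^{2\pi\mathrm itw(D)}\psi(t)$. The factors $(1-t+te^{2\pi\mathrm iw_j})e^{-2\pi\mathrm itw_j}$ of $\psi$ have modulus at most 1 and derivative $O(w_j^2)$. So $|\psi'|\lesssim1$, and integration by parts gives $|\mathbb E\varphi|\le1/2$ whenever $|w(D)|$ exceeds some constant $W_0$.

In both cases $2\pi\mathbb E\{X\}\ge1-\mathbb E\cos2\pi X\ge1/2$. The sum of the fractional parts of the 27 weights then has mean at least $26/(4\pi)>2$, and it is always below 27. It is therefore at least 1 with constant probability, which gives a carry.

Finally, let $\sigma\le\sigma_0$ and $|w(D)|\le W_0$, and use the second method. Call $j$ *large* if $|w_j|>m^{-1/8}$. There are $O(m^{1/4})$ large customers, and they receive distinct colors with probability $1-O(m^{-1/2})$. Their total absolute weight is $O(m^{1/8})$.

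The weight of the other customers in a given color class has mean $O(m^{-7/8})$ and fourth central moment $O(m^{-5/4})$. By a union bound, all $m$ of these weights lie in $[-\frac18,\frac18]$ with probability $1-O(m^{-1/4})$. For large $m$, all parts thus have weight in $[-\frac14,1)$ with probability at least $1/2$. □

**Proposition 5.** *There is an absolute integer $K\geq 2$ such that the following hold whenever $\tau>0$ and $w_j\ge-\tau$ for all $j\in D$.*

*(i) If $w(D)\le-K\tau$, then a 3-coloring of $D$ has two classes of negative weight with constant probability.*

*(ii) If $w_i=-\tau$ for some $i\in D$ and $w(D)<(m-1)\tau$, then an $m$-coloring of $D$ has a class of negative weight with probability at least $1/m$.*

*Proof.* (i) Let $K=2h$ for a large constant $h$. Note that $|D|\ge2h$. With probability $3^{-h}$, the $h$ customers with the largest $|w_j|$ all get color 3. For the remaining customers, let $W$ be their weight, $\mu$ their largest $|w_j|$, and $\sigma^2$ the sum of their squared weights.

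If $\mu\le\tau$, then $W\le-h\tau$. If $\mu>\tau$, then each removed customer has weight at least $\mu$. In both cases $W<0$ and $\mu\le|W|/h$.

If $\sigma\le|W|/\sqrt h$, Chebyshev's inequality makes classes 1 and 2 both negative with probability at least $1-4/h$. Otherwise $\mu\le\sigma/\sqrt h$. By Lindeberg's central limit theorem, the standardized weights of these two classes then converge, uniformly as $h\to\infty$, to a normal pair with correlation $-1/2$. Hence the probability that both are below their negative mean tends to $1/6$.

(ii) Since $w(D\setminus\{i\})<m\tau$, some class of $D\setminus\{i\}$ has weight below $\tau$. Customer $i$ joins it with probability $1/m$. □

### 4.2. Correlated splitting

Fix a fractional partition $\lambda$. Routes now range over its support. Let $\kappa_{jl}=\sum_{p\ni j,l}\lambda_p$, so that $\kappa_{jj}=1$. The symbol $\circ$ denotes the entrywise product. Powers and functions of matrices are also entrywise, and $\kappa^0$ is the all-ones matrix. For $v\in\mathbb R^C$,

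$$v^\top\kappa^dv=\sum_{q_1,\dots,q_d}\lambda_{q_1}\cdots\lambda_{q_d}\,v(q_1\cap\dots\cap q_d)^2,\tag{6}$$

so every $\kappa^d$ is positive semidefinite.

Let $g_0,g_1,\dots=1,1,2,5,\dots$ be the Catalan numbers, and define

$$\Gamma=\sum_{d\ge0}g_d4^{-d}\kappa^d.$$

Then $\Gamma_{jj}=2$. We have $g_{d+1}=\sum_{e=0}^dg_eg_{d-e}$ and $1\le g_d\le g_{d+1}\le4g_d$. Comparing coefficients, and iterating with the Schur product theorem, gives

$$\kappa^d\preceq4^d\Gamma,\qquad\kappa^d\circ\Gamma\preceq4^d\Gamma,\qquad\Gamma^{d+1}\preceq4^d\Gamma\qquad(d\ge0).\tag{7}$$

Define the seminorm $\|v\|=(v^\top\Gamma v)^{1/2}$, and put $N(D)=\|w\circ\mathbf 1_D\|$. By (7), $|v(C)|\le\|v\|$.

The weight of a set can be estimated even if a few routes are ignored.

**Proposition 6.** *If $\lambda(U)\le1/16$, then for every $D\subseteq C$,*

$$\Big|w(D)-\sum_{p\notin U}\lambda_pw(D\cap p)\Big|\le4\sqrt{\lambda(U)}\sum_{p\notin U}\lambda_pN(D\cap p).$$

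*Proof.* Let $h_j$ be the mass of the routes of $U$ that visit $j$. The other routes through $j$ have mass $1-h_j$, so

$$w(D)=\sum_{p\notin U}\lambda_p\sum_{d\ge0}\ \sum_{j\in D\cap p}w_jh_j^d.$$

The innermost sum equals $\sum_{q_1,\dots,q_d\in U}\lambda_{q_1}\cdots\lambda_{q_d}w(D\cap p\cap q_1\cap\dots\cap q_d)$. By Cauchy-Schwarz, (6) and (7), its absolute value is at most $(2\sqrt{\lambda(U)})^dN(D\cap p)$. Sum over $d\ge1$. □

**Definition 4.** Let $a\in[-1,1]^C$. An *$a$-bisection* draws a centered Gaussian vector $G$ with covariance $\Gamma$. Given $G$, it draws independent signs $\varepsilon_j\in\{-1,1\}$ with means $\frac12a_j\sin(G_j/4)$. A set $D$ is divided into two halves according to these signs.

The halves have weights $\frac12\big(w(D)\pm\sum_{j\in D}w_j\varepsilon_j\big)$. The use of a sine together with entrywise power series is inspired by the proof of Grothendieck's inequality by Krivine (1979).

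**Proposition 7.** *There is an absolute $b\in(0,1)$ such that, for every $a\in[-1,1]^C$ and $v\in\mathbb R^C$, an $a$-bisection satisfies*

$$\Pr\Big(\Big|\sum_jv_j\varepsilon_j\Big|\ge b\|a\circ v\|\Big)\ge b.$$

*Proof.* Let $u=a\circ v$, and assume $\|u\|>0$. Put

$$F=\sum_ju_j\sin(G_j/4),\qquad\ell=\tfrac14e^{-1/16}\sum_ju_jG_j.$$

Then $\ell$ is Gaussian with standard deviation $\sigma=\frac14e^{-1/16}\|u\|$. The Gaussian characteristic function gives $\mathbb EF\ell=\sigma^2$ and $\mathbb EF^2=e^{-1/8}u^\top\sinh(\Gamma/16)u$. By (7),

$$\mathbb E(F-\ell)^2\le\sigma^2\sum_{d=3,5,\dots}\frac{4^{1-d}}{d!}<\frac{\sigma^2}{90}.$$

Hence $\Pr(|F|\ge\sigma/2)\ge\Pr(|\ell|\ge\sigma)-4/90>1/4$.

Given $G$, the variable $Z=\sum_jv_j\varepsilon_j$ equals $F/2$ plus a sum of independent centered terms. Each term is bounded by twice its standard deviation, so $\mathbb E(Z^4\mid G)\lesssim\mathbb E(Z^2\mid G)^2$. The Paley-Zygmund inequality gives $|Z|\ge|F|/4$ with constant conditional probability. □

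To detect routes of very small mass, we use two Poisson processes with a small constant rate $\eta$. Sampling columns in this way is familiar from the rounding of Kleinberg and Tardos (2002).

- The process $\Pi_1$ samples routes $q$ with intensity $\eta\lambda_q$. Let $B$ be the union of the sampled routes, and let $A=\mathbf 1_{C\setminus B}$.
- The process $\Pi_2$ samples pairs $(q,x)$, with $x\in\mathbb R\setminus\{0\}$, with intensity $c_0\eta\lambda_q|x|^{-5/2}dx$. Let $\xi_q$ be the sum of the marks $x$ of route $q$, taken as a limit over $|x|>\epsilon$. It is a symmetric stable variable, and the absolute constant $c_0$ is chosen so that $\mathbb Ee^{\mathrm it\xi_q}=e^{-\eta\lambda_q|t|^{3/2}}$. Let $Y_j=\sum_{q\ni j}\xi_q$.

Put $\beta=b/4$.

**Proposition 8.** *There is an absolute $\eta>0$ such that, for $a=A$ and for $a=\cos Y$, every $v\in\mathbb R^C$ satisfies*

$$\Pr(\|a\circ v-v\|\le\beta\|v\|)\ge1/2.$$

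*Proof.* In both cases $\mathbb Ea_j=e^{-\eta}$. The two covariance matrices are

$$e^{-2\eta}(e^{\eta\kappa}-\kappa^0)\qquad\text{and}\qquad e^{-2\eta}\Big(\tfrac12e^{2\eta\kappa}+\tfrac12e^{(2-2^{3/2})\eta\kappa}-\kappa^0\Big).$$

Each has the form $\sum_{d\ge1}f_d\kappa^d$ with $|f_d|\le(2\eta)^d/d!$. By (7),

$$\mathbb E\|a\circ v-v\|^2\le(\eta^2+e^{8\eta}-1)\|v\|^2.$$

Apply Markov's inequality. □

We also need the Mecke equation (Last and Penrose 2017, Theorem 4.1). For a Poisson process $\Pi$ with intensity $\mu$ and measurable $f\ge0$, it states that $\mathbb E\sum_{x\in\Pi}f(x,\Pi)=\int\mathbb Ef(x,\Pi+x)\,\mu(dx)$, where $\Pi+x$ is $\Pi$ with the point $x$ added.

Suppose that $0\le\phi\le1$, and that $\mathbb E\phi(\Pi+x)$ has average at least $\alpha$ over a set $T$ of finite intensity $m$. Let $n_T$ be the number of points of $\Pi$ in $T$. Then $\mathbb En_T\phi(\Pi)\ge\alpha m$ and $\mathbb En_T^2=m+m^2$. Cauchy-Schwarz gives

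$$\mathbb E\phi(\Pi)\ge\tfrac12\alpha^2\min(1,m).\tag{8}$$

### 4.3. Outline of one round

Put $\theta=\beta^2/16$ and $M=1+\lceil24K/\theta\rceil$. One *round* splits each route $p$ in three steps, using fresh randomness in each.

1. Choose one of the following options uniformly.
   - (a) Leave $p$ whole.
   - (b) Apply a $\mathbf 1$-bisection to $p$.
   - (c) Draw $\Pi_2$ and apply a $(\sin Y)$-bisection to $p$.
   - (d) Draw $\Pi_1$, make $p\cap B$ a part, and apply a $\mathbf 1$-bisection to $p\setminus B$.
2. Choose $m\in\{1,3,M\}$ uniformly, and refine the partition by an $m$-coloring.
3. Apply the rule of Proposition 4 independently to every part.

A round has bounded order and does not depend on $w$. Let $\delta_p$ be the probability that it gives $p$ a carry. Then

$$\delta_p\gtrsim\Pr(\text{the partition of }p\text{ is exposed after Step 2}).\tag{9}$$

To see this, note that there are at most $3M$ parts after Step 2. With constant probability, the event of Proposition 4 occurs for all of them. If one of them gets a carry, so does $p$. Otherwise the final partition is exposed and all its weights lie in $[-\frac14,1)$. Two negative parts then have fractional parts with sum at least $3/2$. A single negative part with $w(p)\ge0$ gives $\sum_R\lfloor w(R)\rfloor<0\le\lfloor w(p)\rfloor$. Either way there is a carry.

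## 5. Rank-1 Cuts

We first show that a violated cut causes carries in proportion to its violation. It is essential that this remains true when any set of routes of small mass is disregarded.

**Proposition 9.** *There is an absolute $\gamma\in(0,1)$ with the following property. Apply one round to a fractional partition $\lambda$, and fix $w$. If $\lambda(U)\le\gamma$ and $\delta_p\le\gamma$ for all $p\notin U$, then*

$$\Delta:=\sum_{p\notin U}\lambda_p\delta_p\ge\gamma V(\lambda).$$

*Proof.* We may assume $V=V(\lambda)>0$. We prove $V\lesssim\Delta$ for all sufficiently small $\gamma$, with implied constants independent of $\gamma$. This suffices.

Call the routes outside $U$ *good*. Since $\gamma$ is small, a good route cannot have any property that forces $\delta_p\gtrsim1$. Let $\tau=\max(0,-\min_jw_j)\le1/8$.

*(i) The good routes.* With constant probability, Steps 1 and 2 leave $p$ whole. By Proposition 4, a good route therefore has a partition without a carry whose weights all lie in $[-\frac14,1)$. At most one of these weights is negative, and their floors sum to $\lfloor w(p)\rfloor$. Hence

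$$-\tfrac14\le w(p)<1.$$

If $w(p)<0$, then also $w(p)>-K\tau$, by Proposition 5(i) and (9). Define

$$s_p=\begin{cases}w(p)&\text{if }w(p)\ge0,\\2K\tau&\text{if }w(p)<0.\end{cases}$$

Under option (b) or (c), let $Z_p=\sum_{j\in p}w_j\varepsilon_j$, and suppose that $|Z_p|>s_p$. If $w(p)\ge0$, the lighter half is negative. If $w(p)<0$, it has weight below $-K\tau$, and Proposition 5(i) applies to it. By (9), for each of these two options,

$$\delta_p\gtrsim\Pr(|Z_p|>s_p).\tag{10}$$

Option (b) and Proposition 7 now give $N(p)\le s_p/b$.

Let $\nu$ be the mass of the good routes of negative weight. Let $y=\sum\lambda_pw(p)$, summed over the other good routes. Since $V>0$, (4) gives $y+\frac34\nu<1$. In particular,

$$\sum_{p\notin U}\lambda_ps_p=y+2K\tau\nu\lesssim1.\tag{11}$$

By Proposition 6,

$$w(C)=\sum_{p\notin U}\lambda_pw(p)+\rho,\qquad|\rho|\le\frac{4\sqrt\gamma}{b}(y+2K\tau\nu)\lesssim\sqrt\gamma.\tag{12}$$

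Thus $w(C)\ge-\frac13-|\rho|>-1$. Moreover, $\nu+w(C)-\rho=\sum_{p\notin U}\lambda_p\{w(p)\}<\{w(C)\}$, so

$$0\le\nu<-\lfloor w(C)\rfloor+|\rho|.\tag{13}$$

It follows that $-1<w(C)<1$.

*(ii) One customer accounts for almost all negative routes.* If $w(C)\ge0$, let $I=\emptyset$. Otherwise let $I=\{i\}$, where $w_i=-\tau<0$. Let $U'$ consist of $U$ and the good routes $p$ with $w(p)<0$ and $p\cap I=\emptyset$. We claim that

$$\lambda(U')\le\theta/2.\tag{14}$$

If $I=\emptyset$, this follows from (13). If $I=\{i\}$, then (12) gives

$$0>w(C)\ge y-K\tau\nu-\tfrac12(y+2K\tau\nu),$$

so $y\le4K\tau\nu\le6K\tau$.

By Proposition 5(ii) and (9), a good route through $i$ of nonnegative weight has weight at least $(M-1)\tau$. Such routes therefore have mass at most $6K/(M-1)\le\theta/4$. The routes through $i$ have mass 1, so the good negative routes through $i$ have mass at least $1-\gamma-\theta/4$. By (13), $\nu<1+|\rho|$. Hence $\lambda(U')\le\theta/4+2\gamma+|\rho|$, which proves (14).

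Routes outside $U'$ have the following property.

> (∗) If $p\notin U'$ and Step 1 produces a part $H$ with $w(H)<0$ and $H\cap I=\emptyset$, then the partition is exposed after Step 2 with constant probability.

This is immediate if $w(p)\ge0$ or if a second part is negative. It follows from Proposition 5(i) if $w(H)\le-K\tau$. In the remaining case $I=\{i\}\subseteq p$, and the part containing $i$ has weight at most $w(p)-w(H)<K\tau\le(M-1)\tau$. By Proposition 5(ii), an $M$-coloring produces a negative class in that part with constant probability. It always produces one in $H$.

Now put $\tilde w=w+\mathbf 1_I$, so that $0\le\tilde w(C)<1$. Let $Q=\{q:\tilde w(q)\ge1\}$. Since $\tilde w$ defines the same cut as $w$,

$$V=\sum_q\lambda_q\lfloor\tilde w(q)\rfloor\le\sum_{q\in Q}\lambda_q(1+w(q)).\tag{15}$$

A route of $Q$ either meets $I$ or belongs to $U$, so $\lambda(Q)\le2$. We bound the mass of $Q$ in (iii), and the weights in (iv).

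*(iii) The mass of $Q$.* For $q\in Q$, let $D_q=C\setminus(q\cup I)$. Then $w(D_q)\le\tilde w(C)-\tilde w(q)<0$. Define

$$T_q=\{p:\ w(D_q\cap p)<\beta N(D_q\cap p)\}.$$

We have $\lambda(T_q)>\theta$. Otherwise $4\sqrt{\lambda(T_q)}\le\beta$, and Proposition 6 applied to $T_q$ would give $w(D_q)\ge0$.

Fix $p\in T_q\setminus U'$, and let $v=w\circ\mathbf 1_{D_q\cap p}$. Thus $v(C)<\beta\|v\|$. Consider option (d) with the point $q$ added to $\Pi_1$, and let $A$ and $B$ refer to the process before this addition. The customers of $p\setminus(B\cup q\cup I)$ carry the weight vector $u=A\circ v$.

By Proposition 8, with probability at least $1/2$ we have $u(C)<2\beta\|v\|$ and $\|u\|\ge\|v\|/2$. Given this, Proposition 7 shows that with probability at least $b$,

$$\Big|\sum_ju_j\varepsilon_j\Big|\ge\tfrac b2\|v\|=2\beta\|v\|>u(C).$$

One half of $p\setminus(B\cup q\cup I)$ then has negative weight. Given $G$ and the other signs, the customer of $I$, if there is one, stays out of that half with probability at least $1/4$. By (∗) and the argument for (9), adding $q$ to $\Pi_1$ therefore leads to a carry on $p$ with constant probability.

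For fixed $p\notin U'$, apply (8) to the set $\{q\in Q:p\in T_q\}$, whose intensity is at most $2\eta$. This gives $\delta_p\gtrsim\lambda(\{q\in Q:p\in T_q\})$. Summing over $p\notin U'$ and using (14),

$$\Delta\gtrsim\sum_{q\in Q}\lambda_q\,\lambda(T_q\setminus U')\ge\frac\theta2\lambda(Q).\tag{16}$$

*(iv) The weights of the routes in $Q$.* Fix a good route $p$ and a number $t\ge t_0:=8/b$. Put

$$E_t=\{q:N(p\cap q)>ts_p\},\qquad x_0=\frac4{bt}\le\frac12.$$

Let $T$ be the set of pairs $(q,x)$ with $q\in E_t$ and $x_0\le|x|\le2x_0$. Its intensity in $\Pi_2$ is an absolute constant times $\lambda(E_t)t^{3/2}$.

Adding $(q,x)$ or $(q,-x)$ to $\Pi_2$ changes the vector $\sin Y$ of option (c) into $a^\pm=\sin(Y\pm x\mathbf 1_q)$. We have

$$(a^+-a^-)\circ w\circ\mathbf 1_p=2\sin x\cdot(\cos Y\circ w\circ\mathbf 1_{p\cap q}).$$

By Proposition 8, with probability at least $1/2$ this vector has seminorm at least $|\sin x|N(p\cap q)\ge\frac12x_0N(p\cap q)$. For at least one of the two signs we then have

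$$\|a^\pm\circ w\circ\mathbf 1_p\|\ge\tfrac14x_0N(p\cap q)>s_p/b.$$

By Proposition 7, adding a point of $T$ thus produces $|Z_p|>s_p$ with probability at least $b/4$ on average over $T$. From (8) and (10) we get $\delta_p\gtrsim\min(1,\lambda(E_t)t^{3/2})$. Since $p$ is good, the minimum cannot be 1. Therefore

$$\lambda(E_t)\lesssim\delta_pt^{-3/2}\qquad\text{for all }t\ge t_0.$$

Integrating over $t$, and using $s_p\lesssim1$, gives

$$\sum_q\lambda_q\big(N(p\cap q)-t_0s_p\big)^+\lesssim\delta_p.\tag{17}$$

If $s_p=0$, then $E_t$ does not depend on $t$ and so has mass zero, and (17) still holds.

Finally, Proposition 6 with $D=q$ gives

$$w(q)\le2\sum_{p\notin U}\lambda_pN(p\cap q)\le2t_0\sum_{p\notin U}\lambda_ps_p+2\sum_{p\notin U}\lambda_p\big(N(p\cap q)-t_0s_p\big)^+.$$

Substitute this in (15). By (11), (17) and (16), we obtain $V\lesssim\lambda(Q)+\Delta\lesssim\Delta$. □

Repeated rounds make the violation small, and one further step removes it.

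**Proposition 10 (Strength of all rank-1 cuts).** *There is an absolute constant $L$ such that, for every monotone $P$, every fractional partition has a splitting of order $L$ whose result satisfies (2) for all $w\in\mathbb R^C$. In particular,*

$$z_{CG}\le L\,z_{LP}.$$

*Proof.* Apply one round, and fix $w$ with $V(\lambda)>0$. Let $U=\{p:\delta_p>\gamma\}$. If $\lambda(U)>\gamma$, then $\sum_p\lambda_p\delta_p\ge\gamma^2\ge\gamma^2V(\lambda)$. Otherwise Proposition 9 gives $\sum_p\lambda_p\delta_p\ge\gamma V(\lambda)$.

By (5), a round thus reduces every positive violation to at most $1-\gamma^2$ times its value, and it increases no violation. Since $V<1$ initially, a bounded number of rounds, each applied to the result of the previous one, gives a fractional partition $\bar\lambda$ with $V(\bar\lambda)\le\gamma/2$ for every $w$.

Let $m=\lceil2/\gamma\rceil$. Run one round on $\bar\lambda$ independently $m$ times, and split each route by the common refinement of its $m$ partitions. Fix $w$ with $V(\bar\lambda)>0$, and let $\delta_p$ be the carry probability of a single run. The common refinement has a carry with probability at least

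$$1-(1-\delta_p)^m\ge\tfrac12\min(1,m\delta_p).$$

Let $U=\{p:\delta_p>1/m\}$. If $\bar\lambda(U)>\gamma$, the violation falls by at least $\gamma/2\ge V(\bar\lambda)$. Otherwise Proposition 9 applies, and the violation falls by at least

$$\frac m2\sum_{p\notin U}\bar\lambda_p\delta_p\ge\frac{m\gamma}2V(\bar\lambda)\ge V(\bar\lambda).$$

In both cases the result satisfies (2).

None of the splittings depends on $w$, so the same result satisfies all the cuts. Their composition has bounded order $L$, and so multiplies the cost by at most $L$. □

**Example 2.** Proposition 10 does not follow from a bound on the integrality gap. Consider the standard covering example (Vazirani 2001), which is monotone although it is not given as a VRPTW instance. The customers are the nonzero vectors of $\mathbb F_2^d$. A nonempty set is a route of cost 1 if some linear form equals 1 on all of it.

Giving value $2^{1-d}$ to each maximal route shows that $z_{LP}<2$. Fewer than $d$ linear forms have a common nonzero root, so the integer optimum is $d$. By Propositions 2 and 10, $z_{SR}<4$ and $z_{CG}<2L$. The gap therefore remains of order $\log|C|$ after all rank-1 cuts have been added.

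## 6. Concluding Remarks

For monotone routes and an unlimited fleet, the SR-inequalities can close the root gap only if it was below a factor of 2 to begin with. General multipliers can change this only by a constant factor. The same limits hold for any subfamily of these cuts and for weakened forms such as limited-memory cuts. They concern cuts derived from the rows of (1), and say nothing about cuts derived from earlier cuts.

Two constants are left undetermined. The worst-case factor of the three-row inequalities lies in $[3/2,5/3]$. The worst-case factor of all rank-1 cuts is finite, and it is at least 2 by Example 1. Our value of $L$ is very large, and we do not know whether the true factor exceeds 2. It is also open whether the factor remains bounded for cuts of rank 2.

## References

Bodur, M., A. Del Pia, S. S. Dey, M. Molinaro, S. Pokutta. 2018. Aggregation-based cutting-planes for packing and covering integer programs. *Mathematical Programming* **171** 331–359. Theorem numbering as in arXiv:1606.08951.

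Bulhões, T., A. Pessoa, F. Protti, E. Uchoa. 2018. On the complete set packing and set partitioning polytopes: Properties and rank 1 facets. *Operations Research Letters* **46** 389–392.

Goemans, M. X. 1995. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming* **69** 335–349.

Jepsen, M., B. Petersen, S. Spoorendonk, D. Pisinger. 2006. A non-robust Branch-and-Cut-and-Price algorithm for the Vehicle Routing Problem with Time Windows. Tech. Rep. 06/03, DIKU, University of Copenhagen.

Kleinberg, J., É. Tardos. 2002. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM* **49** 616–639.

Kohl, N., J. Desrosiers, O. B. G. Madsen, M. M. Solomon, F. Soumis. 1999. 2-path cuts for the vehicle routing problem with time windows. *Transportation Science* **33** 101–116.

Krivine, J.-L. 1979. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics* **31** 16–30.

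Last, G., M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

Pecin, D., A. Pessoa, M. Poggi, E. Uchoa, H. Santos. 2017. Limited memory rank-1 cuts for vehicle routing problems. *Operations Research Letters* **45** 206–209.

Petersen, B., D. Pisinger, S. Spoorendonk. 2008. Chvátal-Gomory rank-1 cuts used in a Dantzig-Wolfe decomposition of the vehicle routing problem with time windows. *The Vehicle Routing Problem: Latest Advances and New Challenges*. Springer.

Shapley, L. S. 1953. A value for $n$-person games. *Contributions to the Theory of Games II*. Princeton University Press, 307–317.

Singh, M., K. Talwar. 2010. Improving integrality gaps via Chvátal-Gomory rounding. *Proceedings of APPROX 2010*. Springer.

Vazirani, V. V. 2001. *Approximation Algorithms*. Springer.
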